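# The sample size needed to find edges in additive functional graphical models with many bounded scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider edge recovery in the additive functional graphical model of Solea and Dette with $p$ curves, $m$ scores per curve and at most $\Delta$ neighbours per node. The scores are bounded, independent within each curve, and have conditional densities bounded from below. The additive components have Hölder smoothness $d>1/2$. The task is to report every edge carrying a component of size at least $\rho$, and no false edge. If the eigenvalues and eigenfunctions are known, $\Delta m\ge\rho^{-2}$ and $3\le\Delta\le\rho^{-O(1)}$, we show that the minimax sample size is
$$\rho^{-2}\Big[\{\Delta\min(m,\rho^{-2})\}^{1/d}+\log(pm)\Big]$$
up to a factor $\rho^{o(1)}$. The same holds with estimated scores if $m$ is fixed, $d\ge1$ and $p$ is polynomial in $1/\rho$. The upper bound needs no irrepresentable condition. The lower bound hides an edge behind a long chain of weak dependencies and reduces its detection to a random system of parity equations.

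## 1 Introduction

A functional graphical model describes the conditional dependencies among random curves $X^1,\dots,X^p$. For Gaussian curves, Qiao et al. (2019) estimated the graph from truncated principal component scores. Zhao et al. (2021) and Waghmare et al. (2023) developed neighbourhood selection and a graphical lasso for operators. Non-Gaussian methods include those of Li and Solea (2018) and Kim and Li (2026). Li et al. (2026) obtained minimax rates for estimating bilinear interactions in an exponential family on graphs of bounded degree.

Solea and Dette (2021) extended the joint additive models of Voorman et al. (2014) to curves. In their model, the conditional mean of each score is a sum of smooth functions of the scores at the other nodes. They proved that a spline group lasso recovers the graph under an irrepresentable condition. Their bound is informative only if the sample size grows at least linearly in the degree $\Delta$ and like a high power of the number $m$ of scores. It is natural to ask how much of this dependence is necessary.

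The theory of additive regression does not settle the question. Raskutti et al. (2012), Tan and Zhang (2019) and Ferrere et al. (2026) study the whole regression function, whereas an edge concerns individual components. Horowitz et al. (2006) showed that one component can be estimated as well as if a fixed number of others were known. Gregory et al. (2016) extended this to sparse models with fewer than $\sqrt n$ active components, under further conditions. In the regime considered here, the number of active components may exceed the sample size $n$.

In this paper we determine the sample size needed to find edges of strength $\rho$ when $\Delta m\ge\rho^{-2}$, up to a factor $\rho^{o(1)}$. We work under the assumptions of Section 2, with $3\le\Delta\le\rho^{-O(1)}$. For known eigenvalues and eigenfunctions, and apart from an additive term $\rho^{-2}\log(pm)$, the answer is
$$\rho^{-2}\{\Delta\min(m,\rho^{-2})\}^{1/d}.\tag{1.1}$$
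Thus the dependence on the degree can be reduced to $\Delta^{1/d}$, but to no smaller power. Scores beyond the first $\rho^{-2}$ cost only a logarithm. For four curves with that many scores, (1.1) corresponds to the detection rate $n^{-d/(2d+2)}$. This is slower than the univariate testing rate $n^{-2d/(4d+1)}$ (Ingster and Suslina, 2003), and also slower than the univariate estimation rate $n^{-d/(2d+1)}$.

Both proofs build on earlier ideas. The estimator is a minimax linear, or balancing, estimator in the tradition of Javanmard and Montanari (2014) and Hirshberg and Wager (2021). Randomly signed bumps are a standard device in semiparametric lower bounds (Robins et al., 2009). Verzelen and Gassiat (2018) and Kong and Valiant (2018) studied how an unknown design covariance obstructs the estimation of explained variance in dense linear models, and their work motivates our chain. Aronow and Lopatto (2026) treat variance estimation under rough designs. Replacing observations by more informative, mostly erased ones is the information percolation method of Polyanskiy and Wu (2020); see also Abbe and Boix-Adserà (2020). Our contributions are the rate (1.1), a chain that satisfies the constraints of the graphical model exactly, and a comparison argument that applies to this chain.

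Section 2 defines the model and Section 3 the estimator. Section 4 states the results, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Additive functional graphical models

Let $X^1,\dots,X^p$, $p\ge2$, be centred random elements of $L^2([0,1])$ with Karhunen–Loève expansions
$$X^i=\sum_{r\ge1}(3\lambda^i_r)^{1/2}\,\xi^i_r\,\phi^i_r .$$
The scores $\xi^i_r$ have mean $0$ and variance $1/3$. Solea and Dette (2021) use unit variance. We rescale because a variable with a density on $[-1,1]$ has variance less than one.

Write $X^{-i}$ for the curves other than $X^i$. Let $\mathsf U$ be the uniform law on $[-1,1]$, and let $\|f\|$ be the standard deviation of $f$ under $\mathsf U$. Fix $d>1/2$ and $\Lambda\ge6$. The Hölder ball $\mathcal F$ consists of the functions on $[-1,1]$ whose derivatives of orders $0,\dots,\lceil d\rceil-1$ are bounded by $\Lambda$, the last being Hölder continuous with exponent $d-\lceil d\rceil+1$ and constant $\Lambda$.

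**Definition 2.1.** The class $\mathcal P=\mathcal P(p,m,\Delta,d,\Lambda)$ consists of the laws with the following properties.

**(A1)** For each $i$, the scores $\xi^i_1,\xi^i_2,\dots$ are independent and take values in $[-1,1]$.

**(A2)** For each $i$ and $q\le m$,
$$E[\xi^i_q\mid X^{-i}]=\sum_{j\ne i}\sum_{r=1}^m f^{ij}_{qr}(\xi^j_r),\qquad f^{ij}_{qr}\in\mathcal F,\quad Ef^{ij}_{qr}(\xi^j_r)=0.\tag{2.1}$$
For each $i$, at most $\Delta$ nodes $j$ have a nonzero component $f^{ij}_{qr}$.

**(A3)** For each $j$ and $r\le m$, the conditional law of $\xi^j_r$ given all other scores dominates $\Lambda^{-1}\mathsf U$.

Conditions (A1) and (A2) describe the model of Solea and Dette with components confined to the first $m$ scores. Condition (A3) takes the place of their density, minimum eigenvalue and irrepresentable conditions. They also assume an $\ell_1$ bound on the coefficients. A bound of this kind, for each response, is already a consequence of the model.

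**Lemma 2.1.** *For every law in $\mathcal P$ the components in (2.1) are unique, and $\sum_{j\ne i}\sum_{r\le m}\|f^{ij}_{qr}\|_\infty\le2$ for all $i$ and $q\le m$.*

The strength of a pair of nodes is
$$\rho_{ij}=\max_{q,r\le m}\max\{\|f^{ij}_{qr}\|,\|f^{ji}_{qr}\|\}.$$
Then $\mathsf E=\{(i,j):\rho_{ij}>0\}$ is the truncated edge set of Solea and Dette. For $0<\rho\le1/2$ put $\mathsf E_\rho=\{(i,j):\rho_{ij}\ge\rho\}$. An estimator $\hat{\mathsf E}$, based on $n$ independent and fully observed copies $X_1,\dots,X_n$ of $X$, *succeeds* if
$$\mathsf E_\rho\subseteq\hat{\mathsf E}\subseteq\mathsf E.\tag{2.2}$$
If all edges have strength at least $\rho$, this means exact recovery. Throughout, we write
$$N=\max\{\rho^{-2},\ \Delta\min(m,\rho^{-2})\}.\tag{2.3}$$
When $\Delta m\ge\rho^{-2}$, the maximum equals its second argument.

## 3 Estimation

We index the first $m$ scores by $w=(j,r)$ and write $X^w=X^j$. Thus $\xi_w=\langle X^w,\nu_w\rangle$, where $\nu_w=\phi^j_r/(3\lambda^j_r)^{1/2}$. If the eigenvalues and eigenfunctions are known, put $\hat\nu_w=\nu_w$ and $\tau_n=0$. Otherwise compute $\hat\nu_w$ from the sample covariance operator of $X^j$, and put
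$$\tau_n=C_2\,m^{1+3\beta/2}\{\log(pm)/n\}^{1/2},$$
with $\beta$ as in Assumption 4.1 below.

Consider the piecewise polynomials of degree $\lceil d\rceil-1$ on an equidistant partition of $[-1,1]$. Let $\mathbf b=(b_1,\dots,b_k)^\top$ be an orthonormal basis, in $L^2(\mathsf U)$, of those with mean zero, and put $\theta(f)=\int f\,\mathbf b\,d\mathsf U$. With $|\cdot|$ denoting the Euclidean norm, the standard bounds for this space give
$$\sup_x|\mathbf b(x)|^2\le Ck,\qquad |\theta(f)|\ge\|f\|-Ck^{-d}\quad(f\in\mathcal F).\tag{3.1}$$
Choose $k\asymp\rho^{-1/d}$ so that the last term is at most $\rho/5$.

Fix a node $i$. A family $(f_w,\nu'_w)$, indexed by the scores outside node $i$, is called *admissible* if
$$f_w\in\mathcal F,\qquad\sum_w\|f_w\|_\infty\le2,\qquad\#\{w:f_w\ne0\}\le C_1N,\qquad\|\nu_w'-\hat\nu_w\|_{L^2}\le\tau_n.$$
It defines a vector $G\in\mathbb R^n$ with entries $G_u=\sum_wf_w(\langle X^w_u,\nu'_w\rangle)$, where arguments are clipped to $[-1,1]$. For a target score $v$ outside node $i$, the worst bias of a matrix $A\in\mathbb R^{k\times n}$ is
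$$B_{iv}(A)=\sup|AG-\theta(f_v)|,$$
the supremum being over admissible families. The procedure is as follows.

1. For each $i$ and $v$, let $A_{iv}$ minimize the convex function $B_{iv}$ subject to $\|A\|_{\rm op}\le C_0n^{-1/2}$. Among the minimizers, take the one of least Frobenius norm.
2. For $q\le m$, compute $\hat\theta_{iqv}=A_{iv}\big(\langle X^i_u,\hat\nu_{(i,q)}\rangle\big)_{u\le n}$.
3. Join $i$ and $j$ if $|\hat\theta_{iq(j,r)}|>\rho/2$ or $|\hat\theta_{jq(i,r)}|>\rho/2$ for some $q,r\le m$.

The constants $C_0,C_1,C_2$ are fixed in the proof. We use this estimator to show that the lower bound is sharp, and make no claim about its computing time.

## 4 Statistical guarantees and their limits

The following part of Assumption 4.1 in Solea and Dette (2021) is needed only when the scores are estimated.

**Assumption 4.1.** There are constants $\beta>1$ and $d_0,d_1,d_2>0$ such that $d_0r^{-\beta}\le\lambda^i_r\le d_1r^{-\beta}$ and $\lambda^i_r-\lambda^i_{r+1}\ge d_2r^{-1-\beta}$ for all $i$ and $r$.

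Our main result is a lower bound. It holds for any fixed eigenvalues and eigenfunctions, which may be given to the estimator.

**Theorem 4.1.** *Let $d>1/2$, $\Lambda\ge6$, $\gamma>0$ and $0<\eta\le1$. There is a constant $\rho_0>0$, depending only on these numbers, with the following property. Suppose that $\rho\le\rho_0$,*
$$3\le\Delta\le\min(p-1,\rho^{-\gamma}),\qquad\Delta m\ge\rho^{-2},\tag{4.1}$$
*and*
$$n\le\rho^{-2}\max\big\{\rho^{\eta}N^{1/d},\ \tfrac16\log(pm)\big\}.$$
*Then every estimator violates (2.2) with probability at least $0.4$ under some law in $\mathcal P$. If $m>\Delta$, this law can be chosen with $\mathsf E=\mathsf E_\rho$, so that the bound also applies to exact recovery.*

**Theorem 4.2.** *Let $d>1/2$ and $0<\alpha<1$. For suitable constants $C,C_0,C_1,C_2$, suppose that*
$$n\ge C\rho^{-2}\{N^{1/d}+\log(pm)\}.\tag{4.2}$$
*Then the estimator of Section 3 satisfies (2.2) with probability at least $1-\alpha$ under every law in $\mathcal P$, in each of the following cases.*

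*(a) The eigenvalues and eigenfunctions are known.*

*(b) They are estimated, Assumption 4.1 holds, $d\ge1$, and*
$$m^{4+3\beta}\log^4(pmn)\le\rho^{-2/d}.\tag{4.3}$$

*The constants depend only on $d,\Lambda,\alpha$ and, in case (b), on the constants in Assumption 4.1.*

Let $n^*$ be the smallest sample size at which some estimator succeeds with probability at least $3/4$ throughout $\mathcal P$. Since $\eta$ is arbitrary, the two theorems give the following.

**Corollary 4.1.** *Let $\rho\to0$, and suppose that (4.1) holds for a fixed $\gamma$. If the eigenvalues and eigenfunctions are known, then*
$$n^*=\rho^{-2+o(1)}\big[\{\Delta\min(m,\rho^{-2})\}^{1/d}+\log(pm)\big].$$
*If, in addition, $pm$ is bounded by a power of $1/\rho$, there are two special cases.*

*(a) For fixed $\Delta\ge3$ and $m\ge\rho^{-2}$, we have $n^*=\rho^{-2-2/d+o(1)}$.*

*(b) For fixed $m$, we have $n^*=\Delta^{1/d}\rho^{-2+o(1)}$. For $d\ge1$, this remains true when the eigenvalues and eigenfunctions are unknown, subject to Assumption 4.1.*

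**Remark 4.1.**

(a) Let $b$ be the smallest coefficient norm of an edge in Theorem 4.1 of Solea and Dette (2021), and let $t$ be the penalty level multiplied by the sum of these norms. Their tuning condition implies $k_n^{-d}\lesssim t\lesssim b^2$. At a node of degree $\Delta$, their bound is therefore informative only if $n\gtrsim\Delta m^{4+3\beta}b^{-4-8/d}$. Their hypotheses and their measure of strength differ from ours, so this compares orders of magnitude and is not a formal implication.

(b) If $d>1$ and $\Delta\asymp\rho^{-\gamma}$ with $\gamma>2d/(d-1)$, then $n^*=o(\Delta)$ in Corollary 4.1(b). The strong edges at a node can then be found with fewer observations than the node has neighbours. By Lemma 2.1, most components in the regressions at such a node are weak.

(c) The laws used for Theorem 4.1 have uniform scores and satisfy
$$\operatorname{var}\sum_wg_w(\xi_w)\ge\tfrac14\sum_w\|g_w\|^2\tag{4.4}$$
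for all square integrable $g_w$. The difficulty is thus not caused by a nearly singular design. We do not verify the irrepresentable condition for these laws.

(d) The rate has a simple interpretation. Lemma 2.1 leaves room for $N$ components of height $1/N$, and each of them can oscillate $N^{1/d}$ times. Arrange them in $\rho^{-2}$ independent families of strongly dependent scores. Their sum then has size $\rho$ and involves $\rho^{-2}N^{1/d}$ unknown signs. By (A1), the members of a family must lie at different nodes, which limits $N$ to $\Delta\rho^{-2}$.

## 5 Conclusions

In the regime (4.1) with known eigenvalues and eigenfunctions, Corollary 4.1 gives the best possible exponents of the degree, the number of scores and the edge strength. Several questions remain. We have not determined the factor $\rho^{o(1)}$, and we give no lower bound for $\Delta m<\rho^{-2}$ or $\Delta\le2$. With estimated scores, the lower bound remains valid, but we match it only for $d\ge1$ and under (4.3). In particular, we do not match it with estimated scores in the setting of Corollary 4.1(a). It would also be useful to attain (4.2) by a fast procedure that does not need to know $d$.

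## 6 Appendix: Proofs

In Sections 6.1–6.4 we use the integers and the small parameter
$$L=\lceil(4\gamma+14)/\eta\rceil,\qquad M=\lceil6L(2\gamma+7)/\eta\rceil,\qquad\sigma=\rho^{\eta/(12L)}.$$
In those sections, constants depend only on $d,\Lambda,\gamma,\eta$, and $\rho$ is taken sufficiently small. The Hermite polynomials are defined by $H_t\varphi=(-1)^t\varphi^{(t)}$, where $\varphi$ is the standard normal density.

### 6.1 Auxiliary results

**Proof of Lemma 2.1.** Iterating (A3) shows that the joint law of the first $m$ scores of all nodes dominates $\Lambda^{-pm}\mathsf U^{\otimes pm}$. The right side of (2.1) is continuous, so it is determined on the whole cube and is bounded there by one. Together with the centring, this gives uniqueness.

Evaluate the sum at a point where all components are maximal, and at a point where all are minimal. This shows that their oscillations sum to at most $2$. A centred function is bounded in absolute value by its oscillation. $\square$

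**Lemma 6.1.** *There is a smooth function $\psi$ with compact support in $(0,1)$ such that, for $U$ uniform on $[0,1]$, the variable $\psi(U)$ is symmetric and has the standard normal moments up to order $M+1$.*

**Proof.** Let $Z$ be standard normal, and let $\mathcal C$ be the convex hull of the curve $t\mapsto(t^2,t^4,\dots,t^{2M})$. The vector $(EZ^{2j})_{j\le M}$ is interior to $\mathcal C$. Otherwise a separating hyperplane would give a nonzero, nonnegative polynomial whose normal expectation is not positive.

Take a smooth function $\psi_0$ with compact support in $(0,1)$, with $|\psi_0|\le1$ and $\psi_0(1-x)=-\psi_0(x)$. If $|\psi_0|=1$ outside a set of sufficiently small measure, then $(EZ^{2j}/\int\psi_0^{2j})_{j\le M}$ still lies in $\mathcal C$. Write this vector as a finite convex combination $\sum_iw_i(t_i^{2j})_{j\le M}$. Let $\psi$ consist of the functions $t_i\psi_0$, rescaled to consecutive intervals of lengths $w_i$. $\square$

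For a function $F$ of independent symmetric variables $(x_\iota)$, let $F_S$ denote the part of $F$ that is odd in each $x_\iota$ with $\iota\in S$ and even in all the others. Then $F=\sum_SF_S$, and this decomposition is orthogonal in $L^2$.

**Lemma 6.2.** *Let $(x_\iota)$ be finitely many independent copies of $\psi(U)$, and let $V=\sum a_\iota x_\iota$ with $\sum a_\iota^2=1$. For $1\le t\le M+1$:*

*(i) $EH_t(V)=0$, and $H_t(V)_S=0$ unless $|S|\le t$ and $|S|\equiv t\pmod 2$;*

*(ii) $\|H_t(V)_S\|_2^2\le C\prod_{\iota\in S}a_\iota^2$;*

*(iii) $\|H_t(V)_\emptyset\|_2^2\le C\max_\iota a_\iota^2$.*

**Proof.** The cumulants of $V$ up to order $M+1$ are those of the standard normal law, so $EH_t(V)=0$. The rest of (i) follows from the degree and parity of $H_t$. By Hoeffding's inequality, $V$ has uniformly sub-Gaussian tails, also conditionally on $(|x_\iota|)$.

For (ii), take the odd part of $H_t(V)$ in each variable of $S$. This is an iterated difference, so it is bounded by
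$$\prod_{\iota\in S}|a_\iota x_\iota|\ \sup_{|v-V|\le C}|H_t^{(|S|)}(v)|.$$
Taking even parts in the remaining variables does not increase the $L^2$ norm.

For (iii), put $\Phi=H_t(V)_\emptyset=E[H_t(V)\mid(|x_\iota|)]$. Let $\Phi_\iota$ be the same expression with $x_\iota$ replaced by zero. In the Taylor expansion in $a_\iota x_\iota$, the linear term vanishes on averaging over the sign of $x_\iota$. Hence $|\Phi-\Phi_\iota|\le Ca_\iota^2$. Since $E\Phi=0$, the Efron–Stein inequality gives $E\Phi^2\le C\sum a_\iota^4\le C\max a_\iota^2$. $\square$

Given numbers $\sigma_1,\dots,\sigma_L$, let $\Gamma$ be the symmetric tridiagonal matrix, indexed by $0,\dots,L$, with unit diagonal and $\Gamma_{\ell-1,\ell}=\sigma_\ell$. For $e\in\{0,1\}$ and $v\in\mathbb R^{L+1}$ define
$$T^e(v)=\sum_{j_1+\dots+j_L\le M}\ \prod_{\ell=1}^L\frac{\sigma_\ell^{j_\ell}}{j_\ell!}\ \prod_{\ell=0}^LH_{j_\ell+j_{\ell+1}}(v_\ell),\qquad j_0=0,\quad j_{L+1}=e.\tag{6.1}$$
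The polynomial $T^0$ is a truncated expansion of the density of $\mathcal N(0,\Gamma)$ with respect to $\mathcal N(0,I)$. The next lemma is the corresponding form of Stein's identity.

**Lemma 6.3.** *Suppose that $|\sigma_\ell|\le4\sigma$ for all $\ell$, that $c\in[0,1]^{L+1}$, and that $\Gamma c=(0,\dots,0,c_*)^\top$. Then $(c^\top v)T^0(v)-c_*T^1(v)$ is a polynomial of degree at most $2M+1$ with coefficients $O(\sigma^{M+1})$.*

**Proof.** Let $\varphi$ now be the standard normal density on $\mathbb R^{L+1}$. Put $\mathcal D=\sum_\ell\sigma_\ell\partial_{\ell-1}\partial_\ell$ and $F_M=\sum_{t\le M}\mathcal D^t\varphi/t!$. Then $T^0\varphi=F_M$ and $T^1\varphi=-\partial_LF_M$. The product rule gives
$$\mathcal D^t(v\varphi)=v\,\mathcal D^t\varphi+t(\Gamma-I)\nabla\mathcal D^{t-1}\varphi.$$
Since $v\varphi=-\nabla\varphi$, summation yields $-\nabla F_M=vF_M+(\Gamma-I)\nabla F_{M-1}$. Equivalently,
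$$vF_M=-\Gamma\nabla F_M+(\Gamma-I)\nabla\mathcal D^M\varphi/M!.$$
Take the inner product with $c$ and divide by $\varphi$. $\square$

### 6.2 The least favourable models

**Parameters.** Assume (4.1). Put $g=\lfloor(\Delta-1)/2\rfloor\ge\Delta/4$ and
$$\delta=\tfrac32\rho\sigma^{-L},\qquad s=\lfloor c'\delta^{-2}\rfloor,\qquad R=\min\{g,\lfloor gm/(2Ls)\rfloor\},\qquad K=\lfloor(Rs)^{1/d}\rfloor,\qquad D=sK,$$
where $c'>0$ is a small constant. Then $\delta\to0$ and $s\asymp\sigma^{2L}\rho^{-2}$. Since $gm\ge\rho^{-2}/4$, we have $R\ge1$ and
$$Rs\gtrsim\Delta\min(s,m)\gtrsim\sigma^{2L}N.$$
As $1/d<2$, it follows that
$$D\gtrsim\sigma^{6L}\rho^{-2}N^{1/d}=\rho^{\eta/2-2}N^{1/d}.\tag{6.2}$$

**The reference law.** Divide the nodes $3,\dots,2g+2$ into two groups of size $g$. We use $L$ *layers*, each consisting of $s$ *families* of $R$ scores. Odd layers are placed in the first group and even layers in the second. Within a group, deal the scores cyclically to the nodes, one family after another. The members of a family then lie at different nodes, and only the first $\lceil m/2\rceil$ scores of any node are needed.

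Under the reference law $\mathsf Q$, each family has an independent master variable, uniform on $[0,1]$. Independently for each member, its absolute value equals the master with probability $1/2$ and is a fresh uniform variable otherwise. All scores receive independent fair signs. Scores outside the families are independent with law $\mathsf U$.

We call the copying decisions the *pattern*. The masters and the fresh variables are the *sources* $U_\iota$. Given the pattern, the sources are independent and uniform. We include the pattern and the sources in the observation, which can only help an estimator.

**The hidden signs.** A *key* is a pair consisting of a family and an element of $\{1,\dots,K\}$, so each layer has $D$ keys. The unknown parameter is $\vartheta=(\zeta,h)$, where $\zeta\in\{-1,1\}$ and $h$ assigns a sign to each key. For a family $F$ define
$$\psi_F(x)=\sum_{b=1}^Kh(F,b)\,\psi(K|x|-b+1).$$
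This function is even, has mean zero under $\mathsf U$, and has Hölder norm $O(K^d)$. Put $y=\xi^1_1$ and
$$\bar V_0=\psi(|\xi^2_1|),\qquad\bar V_\ell=\frac1{R\sqrt s}\sum_{F\text{ in layer }\ell}\ \sum_{w\in F}\psi_F(\xi_w)\quad(1\le\ell\le L),$$
$$\mu=\delta\sigma^L\bar V_0+\zeta\delta\sum_{\ell=0}^L\sigma^{L-\ell}\bar V_\ell.\tag{6.3}$$
Both terms in (6.3) are $O(\delta\sqrt s)$, so $|\mu|\le1/4$ if $c'$ is small.

A source $\iota$ in family $F$ has the key $k_\iota=(F,\lceil KU_\iota\rceil)$ and the value $x_\iota=\psi(KU_\iota-\lceil KU_\iota\rceil+1)$. Given the pattern, the $x_\iota$ are independent copies of $\psi(U)$ and are independent of the keys. If $n_\iota$ scores use the source $\iota$, the conditional variance of $\bar V_\ell$ is
$$\kappa_\ell^2=\frac1s\sum_{F\text{ in layer }\ell}\ \sum_{\iota\in F}(n_\iota/R)^2.$$
The $s$ inner sums are independent, lie in $[0,1]$, and have mean at least $1/4$. Call the pattern *good* if $\kappa_\ell^2\ge1/8$ for all $\ell$. By Hoeffding's inequality, it is bad with probability at most $Le^{-s/32}$.

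For a good pattern, set $\kappa_0=1$ and $V_\ell=\bar V_\ell/\kappa_\ell$. The variables $V_0,\dots,V_L$ are conditionally independent and symmetric. For $\ell\ge1$,
$$V_\ell=\sum_{\iota\text{ in layer }\ell}a_\iota h(k_\iota)x_\iota,\qquad\sum_{\iota\text{ in layer }\ell}a_\iota^2=1,\qquad\sum_{\iota\in F}a_\iota^2\le\frac8s\ \text{ for every }F,\tag{6.4}$$
where $a_\iota=n_\iota/(R\sqrt s\,\kappa_\ell)$.

**The chain.** For a good pattern put $c_\ell=\sigma^{L-\ell}\kappa_\ell$, so that the sum in (6.3) equals $c^\top V$. Define
$$\sigma_1=-c_0/c_1,\qquad\sigma_{\ell+1}=-(c_\ell+\sigma_\ell c_{\ell-1})/c_{\ell+1}\quad(1\le\ell<L).$$
Since $c_\ell/c_{\ell+1}\le3\sigma$, induction gives $|\sigma_\ell|\le4\sigma$. By construction, $\Gamma c=(0,\dots,0,c_*)^\top$ with $|c_*|\le2$. If $V$ had covariance $\Gamma$, the combination $c^\top V$ would thus be correlated only with the last layer, although it contains $V_0$. This cancellation is what hides $\zeta$.

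Let $\tilde T$ be obtained from $T^0(V)$ by replacing each factor $H_t(V_\ell)$ with $t\ge1$ by
$$H_t(V_\ell)1\{|V_\ell|\le\log(1/\sigma)\}-E_{\mathsf Q}\big[H_t(V_\ell)1\{|V_\ell|\le\log(1/\sigma)\}\mid\text{pattern}\big].$$
The subtracted constant does not depend on $h$, and the replacement preserves parity. Every nonconstant term of (6.1) has a coefficient $O(\sigma)$. Using also Lemma 6.2(i) and the sub-Gaussian tails of $V_\ell$, we obtain, uniformly over good patterns,
$$|\tilde T-1|\le C\sigma\log^{2M}(1/\sigma)\le\tfrac15,\qquad\|\tilde T-T^0(V)\|_2\le C\sigma^{M+1}.\tag{6.5}$$
For a bad pattern put $\tilde T=1$. Finally, let $\mathsf P_\vartheta$ have the density
$$p_\vartheta=\tilde T\,(1+y\mu)\in[\tfrac12,\tfrac32]\tag{6.6}$$
with respect to $\mathsf Q$.

**Proposition 6.1.** *The measure $\mathsf P_\vartheta$ defines a law in $\mathcal P$ with uniform scores, and (4.4) holds. If $\zeta=1$, then $\rho_{12}=\rho$. If $\zeta=-1$, then $\rho_{12}=0$, and $X^1$ and $X^2$ are conditionally independent given the other curves.*

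**Proof.** Integrating (6.6) over $y$ gives $\tilde T$. Each nonconstant term of $\tilde T$ contains centred factors for two consecutive indices $\ell$. Given the pattern, integrating over all odd indices, or over all even indices, therefore gives one. Hence $\mathsf P_\vartheta$ is a probability measure, and each node $i\ge2$ has the same law as under $\mathsf Q$. Its scores are independent and uniform, because it contains at most one member of each family.

Moreover, $\tilde T$ is even and $\mu$ is odd in $(\bar V_0,\dots,\bar V_L)$, so $E_{\mathsf Q}[\tilde T\mu]=0$. Node 1 therefore has independent uniform scores as well. This proves (A1).

The law is invariant under a change of sign of any score other than $y$, so the conditional means of those scores vanish. Also $E[y\mid X^{-1}]=\mu/3$. This is additive, has centred components, and involves at most $2g+1\le\Delta$ nodes. The component at node 2 is
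$$\tfrac12(1+\zeta)\rho\,\psi(|\cdot|).$$
The other components have Hölder norm at most
$$C\delta K^d/(R\sqrt s)\le C\delta\sqrt s\le C\sqrt{c'}.$$
For small $c'$ this proves (A2) and the claims on $\rho_{12}$. If $\zeta=-1$, the conditional density $1+y\mu$ of $X^1$ does not involve $X^2$.

Under $\mathsf Q$, the conditional law of any score given the others dominates $\mathsf U/2$. By (6.6), under $\mathsf P_\vartheta$ it dominates $\mathsf U/6$. This is (A3).

Finally, conditioning on the pattern and the masters gives $\operatorname{var}_{\mathsf Q}\sum g_w(\xi_w)\ge\frac12\sum\|g_w\|^2$. Together with $p_\vartheta\ge1/2$, this yields (4.4). $\square$

### 6.3 An information bound

We compare an observation from $\mathsf P_\vartheta$ with a simpler one, called a *hint*. A *type* is a pair $(e,\mathbf t)\in\{0,1\}\times\{0,\dots,M+1\}^L$. Its number of *gaps* is
$$z(e,\mathbf t)=\#\Big\{\ell\in\{1,\dots,L\}:\ t_\ell=0\ \text{ and }\ e+\sum_{\ell'>\ell}t_{\ell'}\text{ is odd}\Big\}.$$
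Put $w_0=\frac14(M+2)^{-L}$. A hint is generated as follows.

- With probability $\sigma^{2M}$, it reveals $\vartheta$.
- For each type $(e,\mathbf t)\ne(0,\mathbf 0)$, it has that type with probability $w_0s^{-z(e,\mathbf t)}$. It then draws $t_\ell$ independent uniform keys from each layer $\ell$. It reveals the type, the keys, and the product of $\zeta^e$ with the signs of the drawn keys.
- With the remaining probability, it reveals nothing.

For a distribution $\pi$ of $\vartheta$, let $\mathsf P_\pi$ and $\mathsf H_\pi$ be the resulting laws of one observation and of one hint.

**Lemma 6.4.** *For all distributions $\pi$ and $\pi'$, we have $\mathrm{KL}(\mathsf P_\pi\|\mathsf P_{\pi'})\le\mathrm{KL}(\mathsf H_\pi\|\mathsf H_{\pi'})$.*

**Proof.** For a product $\chi$ of coordinates of $\vartheta$, put $\Theta(\chi)=(E_\pi\chi-E_{\pi'}\chi)^2$. Let $\Theta_*=\max_\chi\Theta(\chi)$, and let $\Theta_{e,\mathbf t}$ be the mean of $\Theta(\chi)$ over the product $\chi$ drawn by a hint of type $(e,\mathbf t)$. Note that $\Theta_{0,\mathbf 0}=0$. Pinsker's inequality gives
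$$\mathrm{KL}(\mathsf H_\pi\|\mathsf H_{\pi'})\ge\frac{w_0}2\sum_{e,\mathbf t}s^{-z(e,\mathbf t)}\Theta_{e,\mathbf t}+\frac{\sigma^{2M}}2\Theta_*.\tag{6.7}$$
We bound $\mathrm{KL}(\mathsf P_\pi\|\mathsf P_{\pi'})$ by the same quantities.

*Step 1: expansion in the hidden signs.* Write $p_\vartheta=P^0+\zeta P^1$, where
$$P^0=\tilde T(1+\delta\sigma^Ly\bar V_0),\qquad P^1=\delta y\tilde T\sum_{\ell=0}^L\sigma^{L-\ell}\bar V_\ell.$$
Given the pattern, these are fixed functions of $y$, $\bar V_0$ and the variables $h(k_\iota)x_\iota$. Let $P^e_S$ denote their parity components with respect to $(x_\iota)$ when $h\equiv1$. Then
$$p_\vartheta=\sum_{e,S}\zeta^e\prod_{\iota\in S}h(k_\iota)\,P^e_S.$$
Let $\bar\Theta(e,S)$ be the mean of $\Theta\big(\zeta^e\prod_{\iota\in S}h(k_\iota)\big)$ over the keys. For each $e$, the $P^e_S$ are orthogonal given the pattern and the keys. The Kullback–Leibler divergence is bounded by the $\chi^2$ divergence, and all densities are at least $1/2$. Hence
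$$\mathrm{KL}(\mathsf P_\pi\|\mathsf P_{\pi'})\le4\,E\sum_{e,S}\|P^e_S\|_2^2\,\bar\Theta(e,S).\tag{6.8}$$
Here and below, norms are taken under $\mathsf Q$ given the pattern, and $E$ averages over the pattern.

*Step 2: polynomial approximation.* For a good pattern put
$$\bar P^0=T^0(V)(1+\delta\sigma^LyV_0),\qquad\bar P^1=\delta c_*\,y\,T^1(V).$$
For a bad pattern put $\bar P^e=0$. Lemma 6.3, the bound (6.5) and the bound $Le^{-s/32}$ for bad patterns give
$$E\|P^e-\bar P^e\|_2^2\le C\sigma^{2M+2}.\tag{6.9}$$

*Step 3: the size of the components.* Fix a good pattern and $(e,S)\ne(0,\emptyset)$, and let $t_\ell$ be the number of sources of $S$ in layer $\ell$. Each term of $\bar P^e$ is a bounded function of $(y,V_0)$ multiplied by $\prod_{\ell\ge1}H_{j_\ell+j_{\ell+1}}(V_\ell)$. Its component for $S$ is the product of the components in the separate layers. If the term contributes, its coefficient is $O(\sigma)$ for $e=0$ and $O(\delta)$ for $e=1$.

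By Lemma 6.2(i), a contributing term satisfies $t_\ell\le M+1$ and $t_\ell\equiv j_\ell+j_{\ell+1}\pmod 2$ for every $\ell$. Since $j_{L+1}=e$, it follows that
$$e+\sum_{\ell'>\ell}t_{\ell'}\equiv j_{\ell+1}\pmod2.$$
At a gap $\ell$ we therefore have $j_{\ell+1}\ge1$. The Hermite factor in that layer is nonconstant, while $S$ contains no source from the layer. By Lemma 6.2(iii) and (6.4), this factor contributes at most $C/s$ to the squared norm. Applying Lemma 6.2(ii) in the other layers, we find
$$\|\bar P^e_S\|_2^2\le C(\sigma+\delta)^2s^{-z(e,\mathbf t)}\prod_{\iota\in S}a_\iota^2.\tag{6.10}$$

*Step 4: summation.* Distinct sources have independent keys, each uniform within its family. Thus $\bar\Theta(e,S)$ depends only on the list of families of the sources in $S$. For a given list, (6.4) bounds the sum of $\prod a_\iota^2$ over the possible sources by $(8/s)^{|S|}$. Consequently,
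$$\sum_{S\text{ with layer counts }\mathbf t}\ \prod_{\iota\in S}a_\iota^2\ \bar\Theta(e,S)\le8^{t_1+\dots+t_L}\,\Theta_{e,\mathbf t}.$$
Combining this with (6.8)–(6.10) gives
$$\mathrm{KL}(\mathsf P_\pi\|\mathsf P_{\pi'})\le C(\sigma+\delta)^2\sum_{e,\mathbf t}s^{-z(e,\mathbf t)}\Theta_{e,\mathbf t}+C\sigma^{2M+2}\Theta_*.$$
For small $\rho$, this is at most the right side of (6.7). $\square$

**Proposition 6.2.** *Let $\vartheta$ be uniformly distributed and, given $\vartheta$, let $O_1,\dots,O_n$ be independent observations from $\mathsf P_\vartheta$. If $n\le\rho^{\eta-2}N^{1/d}$, then the mutual information satisfies $I(\zeta;O_1,\dots,O_n)\le C\rho$.*

**Proof.** *Step 1: replacing observations by hints.* We replace the observations one at a time by conditionally independent hints $Z_1,\dots,Z_n$. At step $u$, let $W$ denote the other $n-1$ variables. Apply Lemma 6.4 with $\pi$ the law of $\vartheta$ given $(W,\zeta)$ and $\pi'$ its law given $W$. Taking expectations gives $I(\zeta;O_u\mid W)\le I(\zeta;Z_u\mid W)$. By the chain rule,
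$$I(\zeta;O_1,\dots,O_n)\le I(\zeta;Z_1,\dots,Z_n).$$

Since $N\le\rho^{-\gamma-2}$, we have $n\le\rho^{-2\gamma-6}$. The probability that some hint reveals $\vartheta$ is therefore at most $n\sigma^{2M}\le\rho$. Otherwise the hints are linear equations over $\mathbb F_2$ whose coefficients are independent of $\vartheta$. Given the coefficients, they are independent of $\zeta$ unless the revealed products in some set $\mathcal A$ of hints multiply identically to $\zeta$. It remains to show that such a set exists with probability $O(\rho)$.

*Step 2: such a set must account for every layer.* In $\mathcal A$ the sum of the $e$'s is odd, and every key is drawn an even number of times. Form the bipartite multigraph that joins each hint of $\mathcal A$ to its keys, with one edge for each draw. Some connected component has an odd sum of the $e$'s, so we may assume that the multigraph is connected.

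For each layer $\ell$, the sum over $\mathcal A$ of $e+\sum_{\ell'>\ell}t_{\ell'}$ is odd. Hence this quantity is odd for some hint. That hint either draws a key in layer $\ell$ or has a gap at $\ell$. Thus the number of keys plus the total number of gaps is at least $L$.

For a subgraph, let $x$ be the number of edges minus the number of keys, and let $z$ be the total number of gaps of its hints. In the whole multigraph every key has degree at least two, so $x+z\ge L$.

*Step 3: counting.* Start from a single hint and add edges one at a time, keeping the subgraph connected. Each step increases $x$ by zero or one. Stop as soon as $x+z\ge L$, so that $x\le L$, and delete the keys of degree one. This leaves $x$ and $z$ unchanged. The remaining connected graph has at most $x$ keys, at most $2x$ edges and at most $x+1$ hints.

Only boundedly many shapes are possible, where a shape specifies the types of the hints and the draws that are required to coincide. For a given shape, the hints can be chosen in at most $n^{x+1}$ ways. They have the prescribed types with probability at most $s^{-z}$. Given the types, the required coincidences occur with probability at most $D^{-x}$.

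By (6.2), both $n/D$ and $1/s$ are $O(\rho^{\eta/2})$. Hence the probability that $\mathcal A$ exists is at most
$$Cn\max(n/D,1/s)^L\le C\rho^{-2\gamma-6+L\eta/2}\le C\rho.\qquad\square$$

### 6.4 Proof of Theorem 4.1

Suppose first that $n\le\rho^{\eta-2}N^{1/d}$. By Proposition 6.2 and Pinsker's inequality, the laws of the sample given $\zeta=1$ and given $\zeta=-1$ are at total variation distance $O(\sqrt\rho)$. By Proposition 6.1, an estimator that satisfies (2.2) determines $\zeta$. Its probability of failure, averaged over $\vartheta$, is therefore at least $1/2-O(\sqrt\rho)$.

If $m>\Delta$, the scores $\xi^1_j$ and $\xi^j_m$ with $3\le j\le2g+2$ have not been used. Give each pair $(\xi^1_j,\xi^j_m)$ the density $1+3\rho\,\xi^1_j\psi(|\xi^j_m|)$ with respect to $\mathsf U^{\otimes2}$, independently of everything else. This preserves (A1)–(A3), the uniform marginals and (4.4), and it adds no information on $\zeta$. Every edge now has strength at least $\rho$.

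Suppose next that $n\le\rho^{-2}\log(pm)/6$. Under the null hypothesis, let all scores be independent and uniform. Under the alternative, choose $w$ uniformly among the $(p-1)m$ scores outside node 1, and use the density $1+3\rho\,\xi^1_1\psi(|\xi_w|)$. All these laws belong to $\mathcal P$, and they satisfy (4.4) and $\mathsf E=\mathsf E_\rho$. The null graph is empty, while each alternative has one edge. The $\chi^2$ divergence of the mixture from the null equals
$$\frac{(1+3\rho^2)^n-1}{(p-1)m}\le\frac2{\sqrt{pm}}\le2\rho.$$
The probability of failure is again at least $1/2-O(\sqrt\rho)$ under one of these laws. $\square$

### 6.5 Proof of Theorem 4.2

Constants now depend on the quantities listed in the theorem. We use at most five events, and choose the constants so that each has probability at least $1-\alpha/5$. Steps 1–3 prove part (a), and Step 4 proves part (b).

*Step 1: a feasible matrix.* Fix $i$ and a target $v=(j,r)$ with $j\ne i$. Let $Z$ collect all scores outside node $i$ except $\xi_v$. By (A3), the product of $\mathsf U$ and the law of $Z$ has a density $\omega\le\Lambda$ with respect to the law of $(\xi_v,Z)$. Put $\Psi=\omega\,\mathbf b(\xi_v)$. For bounded functions $f$ and $g$,
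$$E[\Psi g(Z)]=0,\qquad E[\Psi f(\xi_v)]=\theta(f),\qquad E\Psi\Psi^\top\preceq\Lambda I,\qquad|\Psi|^2\le Ck.\tag{6.11}$$

Let $A^*_{iv}=(\Psi_1,\dots,\Psi_n)/n$ and
$$\hat\sigma^2=\max_{i,v}n\|A^*_{iv}\|_{\rm op}^2=\max_{i,v}\Big\|\frac1n\sum_u\Psi_u\Psi_u^\top\Big\|_{\rm op}.$$
For independent positive semidefinite $J\times J$ matrices $Y_u$ of norm at most $b$, the matrix Chernoff inequality gives $E\|\sum Y_u\|_{\rm op}\le2\|\sum EY_u\|_{\rm op}+b\log J$ (Tropp, 2015, Theorem 5.1.1). Apply it to block diagonal matrices with one block for each pair $(i,v)$. By (4.2) and $1/d<2$,
$$E\hat\sigma^2\le2\Lambda+Ck\log(kp^2m)/n\le3\Lambda.$$
By Markov's inequality, we can choose $C_0$ so that all the $A^*_{iv}$ are feasible with the required probability.

*Step 2: its bias.* For $0<a\le2$ put
$$\Omega(a)=a^{1-1/(2d)}+a\{k+\log(pm)\}^{1/2}.$$
We claim that
$$E\max_{i,v,w}\ \sup_{f\in\mathcal F,\ 0<\|f\|_\infty\le2}\frac{\big|n^{-1/2}\sum_u\{\Psi_uf(\xi_{uw})-E\Psi f(\xi_w)\}\big|}{\Omega(\|f\|_\infty)}\le C.\tag{6.12}$$

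By symmetrization, it suffices to consider the process
$$n^{-1/2}\sum_u\epsilon_u\langle z,\Psi_u\rangle f(\xi_{uw}),\qquad|z|\le1,$$
with independent random signs $\epsilon_u$. Condition on the data and restrict to $\|f\|_\infty\le a$. The increments are then sub-Gaussian for the metric $\hat\sigma(a|z-z'|+\|f-f'\|_\infty)$.

The logarithm of the $t$-covering number of $\mathcal F$ in supremum norm is at most $Ct^{-1/d}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Dudley's inequality bounds the supremum, with probability at least $1-2e^{-x}$, by a constant times the sum of the entropy integral and $\sqrt x$ times the diameter (Vershynin, 2018, Theorem 8.1.6). Since $d>1/2$, this bound is
$$C\hat\sigma\{a^{1-1/(2d)}+a\sqrt{k+x}\}.$$
Take a union bound over $i,v,w$ and over $a=2^{1-l}$, $l\ge0$, with $x=3\log(pm)+l+x'$. The term $a\sqrt l$ is absorbed by $a^{1-1/(2d)}$. Integrating over $x'$ and using $E\hat\sigma\le C$ proves (6.12).

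For an admissible family, Hölder's inequality gives $\sum_w\|f_w\|_\infty^{1-1/(2d)}\le2(C_1N)^{1/(2d)}$. From (6.11), (6.12) and Markov's inequality we obtain, simultaneously for all $i$ and $v$,
$$B_{iv}(A_{iv})\le B_{iv}(A^*_{iv})\le C\Big\{\frac{(C_1N)^{1/d}+k+\log(pm)}n\Big\}^{1/2}.\tag{6.13}$$

*Step 3: small components and noise.* Fix $i$ and $q$. Call a component in (2.1) *large* if its supremum norm exceeds $a_0=c\rho^2/\Delta$, where $c<1$ is chosen below. By Lemma 2.1, there are at most $\min(\Delta m,2/a_0)$ large components. They form an admissible family if $C_1=2/c$.

Let $S$ be the sum of the other components, so that $|S|\le2$. Apply the Cauchy–Schwarz inequality across the at most $\Delta$ nodes, and use independence within each node. This gives
$$ES^2\le\Delta\sum_{w\text{ small}}\|f_w\|_\infty^2\le2\Delta a_0=2c\rho^2.$$
By Bernstein's inequality, simultaneously for all $i$ and $q$,
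$$\frac1n\sum_uS_u^2\le4c\rho^2+C\log(pm)/n.\tag{6.14}$$
The contribution of $S$ to $\hat\theta_{iqv}$ is at most $C_0$ times the square root of (6.14).

The matrix $A_{iv}$ depends only on $X_1^{-i},\dots,X_n^{-i}$. Given these curves, the errors $\varepsilon_u=\xi^i_{uq}-E[\xi^i_{uq}\mid X_u^{-i}]$ are independent, centred and bounded by $2$. Hoeffding's inequality on a $1/2$-net of the unit sphere gives, simultaneously for all $i,q,v$,
$$|A_{iv}\varepsilon|\le C\big[\{k+\log(pm)\}/n\big]^{1/2}.\tag{6.15}$$

Choose $c$ small and then the constant in (4.2) large, noting that $k\lesssim N^{1/d}$. By (6.13)–(6.15),
$$\big|\hat\theta_{iqv}-\theta(f^{ij}_{qr})\,1\{f^{ij}_{qr}\text{ is large}\}\big|\le\rho/4.$$
If $f^{ij}_{qr}=0$, the statistic is below the threshold. If $\|f^{ij}_{qr}\|\ge\rho$, the component is large, and (3.1) gives $|\hat\theta_{iqv}|\ge4\rho/5-\rho/4>\rho/2$. This proves (a).

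*Step 4: estimated scores.* Under Assumption 4.1, the curves are uniformly bounded in $L^2$ norm. Hoeffding's inequality in Hilbert space (Pinelis, 1994) shows that all sample covariance operators have Hilbert–Schmidt error at most $\epsilon_n=C\{\log(pm)/n\}^{1/2}$, with the required probability.

On this event $|\hat\lambda^j_r-\lambda^j_r|\le\epsilon_n$ and, up to sign, $\|\hat\phi^j_r-\phi^j_r\|_{L^2}\le Cr^{1+\beta}\epsilon_n$ (Bosq, 2000, Lemmas 4.2 and 4.3). The estimator does not depend on these signs, because $\mathcal F$ and the span of $\mathbf b$ are invariant under reflection. By (4.2) and (4.3), $m^\beta\epsilon_n$ is small. For a suitable $C_2$ we may therefore assume that $\|\hat\nu_w-\nu_w\|_{L^2}\le\tau_n$ for all $w$.

The true directions are then admissible, and every admissible direction lies within $2\tau_n$ of the true one. The matrix $A_{iv}$ still depends only on the curves outside node $i$. We keep the matrix $A^*_{iv}$ of Step 1, built from the true scores.

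For $d\ge1$, the interpolation inequality for Hölder norms shows that a function $f\in\mathcal F$ with $\|f\|_\infty\le a\le2$ has Lipschitz constant at most $Ca^{1-1/d}$. The preceding argument changes in three places.

First, the supremum in (6.12) must include the directions. By the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3), a ball of radius $2\tau_n$ in $L^2$ has $t$-entropy at most $C(\tau_n/t)^2\log n$ for the seminorm $\max_u|\langle X^w_u,\cdot\rangle|$. In supremum norm over the sample, the entropy in Step 2 thus increases by at most $C(a^{1-1/d}\tau_n/t)^2\log n$. Stop the chaining at $t=a/n$, which leaves a remainder of at most $C\hat\sigma a/\sqrt n$. Then (6.12) holds with $a^{1-1/d}\tau_n\log^{3/2}n$ added to $\Omega(a)$. The bound (6.13) increases by at most
$$C(C_1N)^{1/d}\tau_nn^{-1/2}\log^{3/2}n.$$

Second, the expectations may change. For $w$ outside node $j$, the expectation $E[\Psi f_w(\langle X^w,\nu'_w\rangle)]$ is still zero by (6.11). For the $m$ scores of node $j$, the total change is at most $C\tau_n\sum_w\|f_w\|_\infty^{1-1/d}\le Cm^{1/d}\tau_n$.

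Third, the error in the response changes $\hat\theta_{iqv}$ by at most $C\tau_n$.

By (4.3) and $d\ge1$,
$$N^{1/d}\tau_nn^{-1/2}\log^{3/2}n\lesssim\frac{N^{1/d}}{\rho\,n},\qquad m^{2/d}\tau_n^2\lesssim\frac{\rho^{-2/d}}n\le\frac{N^{1/d}}n.$$
All three changes are therefore arbitrarily small multiples of $\rho$ once the constant in (4.2) is large enough. The conclusion of Step 3 remains valid, which proves (b). $\square$
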